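# Finite, blind, and exact: Sparse regression with $O(s\log p)$ reweighted least squares steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The square-root LASSO recovers sparse vectors without knowledge of the noise level. Mayrink Verdun, Melnyk, Krahmer and Jung proved that iteratively reweighted least squares (IRLS) decreases its objective linearly down to the noise level, with contraction factor $1-c/p$ for $p$ features. We show that the linear dependence on $p$ and all dependence on the accuracy can be removed. For an $s$-sparse regression vector, an IRLS method with memory in the weights and a refitting step reaches the noise level after $O(s\log p)$ weighted least squares problems. For noiseless data it stops at the exact solution. The only assumption is a null space property that the estimator itself needs in order to recover all $s$-sparse vectors. At the price of one more logarithm, $s$ need not be known. When $p\gtrsim s^3$, every deterministic reweighting scheme needs at least $s$ least squares problems. A simpler variant converges at rate $1-c/s$ to the statistical error of the estimator, under a compatibility condition on the true support.

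**Keywords:** Sparse Regression, Square-root LASSO, Iteratively Reweighted Least Squares, Finite Termination, Null Space Property

## 1. Introduction

In sparse regression one observes
$$y=X\beta_*+e, \tag{1}$$
where the design $X\in\mathbb R^{n\times p}$ typically has many more columns than rows, $e$ is noise, and $\beta_*$ has few significant entries. The penalty of the LASSO must be matched to the size of $e$, which is rarely known. The square-root LASSO of Belloni et al. (2011) avoids this by minimizing
$$f(\beta)=\|X\beta-y\|_2+\lambda\|\beta\|_1,\qquad \lambda>0. \tag{2}$$
Its worst-case theory rests on the robust null space property of order $s$ (Foucart and Rauhut, 2013),
$$\|v_S\|_1\le\rho\|v_{S^c}\|_1+\tau\|Xv\|_2\qquad\text{for all }v\in\mathbb R^p,\ |S|\le s. \tag{3}$$
Let $\sigma_s(\beta)$ be the $\ell_1$-distance from $\beta$ to the $s$-sparse vectors, and call $\zeta=\|e\|_2+\lambda\sigma_s(\beta_*)$ the *noise level*. If $\rho<1$ and $\lambda\tau<1$, every minimizer of $f$ has $\ell_1$-error $O(\zeta/\lambda)$ (Petersen and Jung, 2021, Theorem 3.1).

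Both terms of (2) are non-smooth, so it is less clear how quickly this error can be attained. Mayrink Verdun et al. (2024, Theorem 9) answered the question for an IRLS method that takes $s$ as input. For $\rho\le1/6$, $\tau\le7/6$ and $\lambda\le1/7$, each step multiplies a smoothed objective gap by at most $1-1/(1250(p+1))$, until the error is at most $18\zeta/\lambda$. Their Theorem 27 extends this to $\rho<1/4$ and $\lambda\tau\le\rho$.

From an initial gap $\Delta_0$, this guarantee reaches the noise level after order $p\log(\Delta_0/\zeta)$ steps. The count is linear in $p$ however sparse $\beta_*$ is, and it is unbounded as the noise vanishes.

**Our contribution:** We change the way the weights are updated and obtain **a bound of $O(s\log p)$ on the total number of least squares problems, independent of the noise level, the starting point, and the magnitudes of the entries of $\beta_*$**. We call one weighted least squares problem a *solve*. In simplified form, our results are the following.

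**Theorem 1** *Let $X$ satisfy (3) with $\theta=\max\{\rho,\lambda\tau\}<1$, and let $\beta_*$ be $s$-sparse. All constants below depend only on $\theta$.*

1. *From any starting point, Algorithm 1 finds within $O(s\log p)$ solves a vector with $\|\hat\beta-\beta_*\|_1\le C\|e\|_2/\lambda$. If $e=0$, it stops at $\beta_*$.*
2. *A method that receives only $X$, $y$ and $\lambda$ attains the same error within $O(s\log^2p)$ solves.*
3. *If $p\ge784s^3$, no deterministic reweighting scheme guarantees relative error $1/2$ with fewer than $s$ solves, even for $e=0$, $\rho=1/6$ and $\tau=7/6$.*

Vectors that are only approximately sparse are covered by Corollary 8. For random noise, Corollary 5 replaces $\|e\|_2/\lambda$ by the much smaller statistical error of the estimator.

## 2. Minimizing the square-root LASSO objective with weights that have memory

Throughout, $p\ge2$, $1\le s\le p$ and $N=p+1$. We collect the terms of $f$ in the vector
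$$u(\beta)=\big(\|X\beta-y\|_2,\ \lambda|\beta_1|,\dots,\lambda|\beta_p|\big)\in\mathbb R^N,$$
indexed by $0,\dots,p$. We also write
$$\|v\|_X=\|Xv\|_2+\lambda\|v\|_1,\qquad R(\beta)=\|X\beta-y\|_2+\lambda\sigma_s(\beta).$$
Then $R(\beta_*)=\zeta$, and the triangle inequality gives
$$\|u(\beta)-u(\beta')\|_1\le\|\beta-\beta'\|_X,\qquad |R(\beta)-R(\beta')|\le\|\beta-\beta'\|_X. \tag{4}$$

For weights $w\in(0,\infty)^N$, the standard quadratic majorant of $f$ (Bach et al., 2012, Chapter 5) is
$$J(\beta,w)=\frac12\sum_{i=0}^p\Big(\frac{u_i(\beta)^2}{w_i}+w_i\Big)=f(\beta)+\sum_{i=0}^p\frac{(u_i(\beta)-w_i)^2}{2w_i}. \tag{5}$$
Given $w^k$, an IRLS step computes
$$\beta^k=\arg\min_\beta J(\beta,w^k),\qquad u^k=u(\beta^k),\qquad F_k=J(\beta^k,w^k),\qquad D_k=F_k-f(\beta^k). \tag{6}$$
We use the optimality of $\beta^k$ in the following form. Both lemmas of this section are proved in Appendix A.

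**Lemma 2** *Let $\gamma_i^k=u_i^k/w_i^k$. For every $\beta_\circ\in\mathbb R^p$,*
$$\sum_{i=0}^p\gamma_i^k\big(u_i(\beta_\circ)-u_i^k\big)\ge0 .$$

Mayrink Verdun et al. (2024) take $\max\{u^k,\lambda\delta_k\}$ as the next weights, with a scalar smoothing parameter $\delta_k$. Maxima of vectors are entrywise. Under this rule, a weight that has been built up over many steps is lost as soon as the corresponding entry of one iterate is small.

Algorithm 1 keeps it. In a *hold* step, weights can only grow. They are lowered in a *release* step, which is taken only when the slack $D_k$ is at least a fixed fraction of $R(\beta^k)$. A release step also tries a refit in which the $s$ largest entries are not penalized. The refit lets the method skip ranges of magnitudes in which the regression vector has no entries.

---

**Algorithm 1** IRLS with hold and release steps

**Input:** $X$, $y$, $\lambda$, $s$, a constant $K\ge1$ (default $K=2$), and any starting point $\beta^{-1}$.

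Write $W(\beta)=u(\beta)+4KR(\beta)\mathbf 1$ and set $w^0=W(\beta^{-1})$. For $k=0,1,2,\dots$:

1. Compute $\beta^k$, $u^k$ and $D_k$ by (6).
2. *Hold.* If $40K^2D_k<R(\beta^k)$, set $w^{k+1}=\max\{u^k,w^k\}$.
3. *Release.* Otherwise, let $S_k$ index $s$ entries of $\beta^k$ of largest magnitude, and compute
$$\bar w^k=\max\{u^k,w^k/2\}+\frac{D_k}{2N}\mathbf 1,\qquad z^k\in\arg\min_z\ \|Xz-y\|_2^2+\lambda^2\|z_{S_k^c}\|_2^2 .$$
Set $w^{k+1}=W(z^k)$ if $J(z^k,W(z^k))<J(\beta^k,\bar w^k)$, and $w^{k+1}=\bar w^k$ otherwise.

Stop as soon as a vector with $R=0$ is met.

**Output** (at any time): a vector $\hat\beta$ with the smallest value of $f$ among all $\beta^k$ and $z^k$ so far, including $\beta^{-1}$.

---

The stopping rule keeps all weights positive. A hold step costs one solve and a release step costs two. Neither increases the majorant.

**Lemma 3** *If each $w_i^{k+1}$ lies between $u_i^k$ and $w_i^k$, as in a hold step, then $F_{k+1}\le F_k$. In a release step,*
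$$F_{k+1}\le\min\big\{F_k-D_k/4,\ \ f(z^k)+2KNR(z^k)\big\}.$$

## 3. Related works

**IRLS under the null space property.** For basis pursuit, Daubechies et al. (2010) proved convergence and a local linear rate; see also Aravkin et al. (2019). Kümmerle et al. (2021) obtained the global factor $1-c/(\rho_1p)$, where $\rho_1$ is the null space constant of order one. The work closest to ours is Mayrink Verdun et al. (2024), from which we take the use of $R(\beta^k)$ as an observable measure of the error. For nuclear norm minimization, Kümmerle et al. (2026) prove a dimension-free local rate, while their global factor again depends on the dimension. None of these results bounds the number of steps independently of the accuracy.

**Other uses of weighted least squares.** For general basis pursuit instances, Ene and Vladu (2019) solve the decision problem with relative accuracy $\epsilon$ using $O(p^{1/3}\epsilon^{-2/3}\log(1/\epsilon)+\epsilon^{-2}\log p)$ solves. Their weights only increase, as in our hold steps. Interior point methods need $\tilde O(\sqrt n\log(1/\epsilon))$ linear systems (Lee and Sidford, 2014). These counts can be smaller than ours when $s$ is large and the accuracy is moderate.

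**First-order methods.** Restarted methods converge linearly under sharpness conditions (Roulet et al., 2020; Colbrook, 2022; Adcock et al., 2023; Ding and Wang, 2023). Their steps are much cheaper than a solve, but the number of steps depends on the accuracy and on a norm of $X$. Under restricted strong convexity and smoothness, Agarwal et al. (2012) proved linear convergence to statistical precision, and Li et al. (2020) proved local rates for the square-root LASSO.

**Finite termination.** Under a restricted isometry condition, hard thresholding pursuit recovers $s$-sparse vectors in $O(s)$ iterations (Bouchot et al., 2016). Theorem 7 is a counterpart under the null space property. Our refit leaves a detected support unpenalized, as in Wang and Yin (2010). Its role is modelled on the layered least squares step of Vavasis and Ye (1996), which removes the accuracy from the complexity of interior point methods.

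**Proof techniques.** Charging every unproductive step to the growth of a weight in a small unknown set is the idea behind Clarkson's (1995) linear programming algorithm. Logarithms of weights serve as a potential in the analysis of damped IRLS by Straszak and Vishnoi (2016). Our lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983), on an instance inspired by the electrical flow examples of Christiano et al. (2011).

## 4. Global convergence with a fixed release rate

We first consider the simplest rule with memory, which has neither a test nor a refit. For $y\ne0$ and $t\in(0,1)$, let
$$w^0=\|y\|_2\,(1,1/p,\dots,1/p),\qquad w^{k+1}=\max\{u^k,(1-t)w^k\}. \tag{7}$$
This rule already replaces the dimension by the sparsity in the linear rate. The proofs for this section are in Appendix B.

**Theorem 4** *Let $\beta_\circ$ have at most $m$ nonzero entries, where $1\le m\le p$. Suppose that $M\ge1$ and $\xi\ge0$ satisfy*
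$$\|u(\beta)-u(\beta_\circ)\|_1\le M\big(f(\beta)-f(\beta_\circ)\big)\qquad\text{whenever }f(\beta)-f(\beta_\circ)>\xi. \tag{8}$$
*If $t\le1/(16M(m+1))$, the iterates defined by (6) and (7) satisfy, for all $k\ge0$,*
$$\min_{0\le j\le k}f(\beta^j)-f(\beta_\circ)\le\max\Big\{\xi,\ 2(p/m)^{1/8}\exp(-tk/4)\,\|y\|_2\Big\}.$$

For any design and any $\epsilon\in(0,1)$, a minimizer $\beta_\circ$ of $f$ satisfies (8) with $\xi=\epsilon f(\beta_\circ)$ and $M=1+2/\epsilon$, because $\|u(\beta)-u(\beta_\circ)\|_1\le f(\beta)+f(\beta_\circ)$. With the largest admissible $t$, relative accuracy $\epsilon$ therefore takes $O\big(m\epsilon^{-1}\log\frac{p\|y\|_2}{\epsilon\min f}\big)$ solves. Under a compatibility condition on the single set $S$, one can take $M$ constant.

**Corollary 5** *Let $\beta_*$ be supported on a set $S$ of size $s$. Suppose that, for some $\phi>0$,*
$$\phi\|v_S\|_1\le\sqrt s\,\|Xv\|_2\qquad\text{whenever }\|v_{S^c}\|_1\le7\|v_S\|_1 .$$
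*Assume $\|X^Te\|_\infty\le\lambda\|e\|_2/2$, $\lambda^2s\le\phi^2/200$ and $t\le1/(144(s+1))$. Then the iterate $\hat\beta$ of (7) with the smallest objective among $\beta^0,\dots,\beta^k$ satisfies*
$$\|\hat\beta-\beta_*\|_1\le\max\Big\{\frac{448\,\lambda s\|e\|_2}{\phi^2},\ \frac{8}{\lambda}(p/s)^{1/8}\exp(-tk/4)\,\|y\|_2\Big\}.$$

Suppose that the columns of $X$ have norm at most one and that $e\sim\mathcal N(0,\sigma^2I/n)$. By concentration on the sphere, the hypothesis on $e$ holds with probability at least $1-\alpha$ for $\lambda=\sqrt{8\log(2p/\alpha)/n}$. For fixed $\alpha$, the first term then has the order $\sigma s\phi^{-2}\sqrt{\log(p)/n}$ known for the exact minimizer (van de Geer, 2016). In the same setting, $\|e\|_2/\lambda$ has order $\sigma\sqrt{n/\log p}$.

## 5. Finite convergence under the null space property

It is convenient to merge $\rho$ and $\tau$ into one constant.

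**Definition 6** *For a given $\lambda$ and $K\ge1$, the matrix $X$ has the* $(s,K)$-null space property *if*
$$2\lambda\|v_S\|_1\le(1-1/K)\,\|v\|_X\qquad\text{for all }v\in\mathbb R^p,\ |S|\le s. \tag{9}$$

If (3) holds and $\theta=\max\{\rho,\lambda\tau\}<1$, then $\lambda\|v_S\|_1\le\theta(\|v\|_X-\lambda\|v_S\|_1)$. This is (9) with $K=(1+\theta)/(1-\theta)$. The default $K=2$ thus covers $\theta\le1/3$, which includes every case treated in Theorems 9 and 27 of Mayrink Verdun et al. (2024).

The property is also necessary for the estimator to work. By Petersen and Jung (2021, Theorem 3.8), every $s$-sparse $\beta$ is the unique minimizer of (2) for $y=X\beta$ if and only if $2\lambda\|v_S\|_1<\|v\|_X$ for all $v\neq0$ and $|S|\le s$. By compactness, this is (9) for some finite $K$.

We now state the main result. The proofs for this section are in Appendix C.

**Theorem 7** *Let $X$ have the $(s,K)$-null space property, and run Algorithm 1 with these values of $s$ and $K$ from any starting point. Let $\beta_\circ\in\mathbb R^p$ be any vector with at most $m$ nonzero entries. After at most*
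$$6000\,K^3(m+1)\log\big(6K(p+1)\big) \tag{10}$$
*solves, the output satisfies $f(\hat\beta)\le f(\beta_\circ)+2R(\beta_\circ)$. Consequently,*
$$f(\hat\beta)-\min f\le4R(\beta_\circ),\qquad \|X(\hat\beta-\beta_\circ)\|_2+\lambda\|\hat\beta-\beta_\circ\|_1\le4KR(\beta_\circ).$$
*In particular, if $\beta_*$ in (1) is $s$-sparse, then (10) with $m=s$ suffices for $\|\hat\beta-\beta_*\|_1\le4K\|e\|_2/\lambda$. If also $e=0$, the algorithm stops at $\beta_*$.*

The proof shows that each release step contracts the gap $F_k-f(\beta_\circ)$ by the dimension-free factor $1-1/(324K^2)$. A given entry of $\beta_\circ$ matters only while the gap is within a polynomial factor of its magnitude, which lasts for $O(\log p)$ release steps when $K$ is fixed. The refit ensures that some entry matters in every release step. Each hold step enlarges the weight of an entry that matters, and this can happen only $O(\log p)$ times per entry.

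The algorithm does not use $m$, so the theorem holds for all $\beta_\circ$ at once. This gives a bound for general regression vectors.

**Corollary 8** *In the setting of Theorem 7, let $\beta_*$ be arbitrary, let $\mu$ be the largest Euclidean norm of a column of $X$, and put*
$$m=\min\big\{\|\beta_*\|_0,\ s+n,\ s+\lceil\mu^2/\lambda^2\rceil\big\}.$$
*After at most (10) solves, $\|\hat\beta-\beta_*\|_1\le7K\big(\sigma_s(\beta_*)+\|e\|_2/\lambda\big)$.*

For $K=2$ this is the error bound of Mayrink Verdun et al. (2024), with $14$ in place of $18$. For normalized columns and the customary scaling $\lambda\asymp s^{-1/2}$, we have $m=O(s)$.

The conclusion of Theorem 7 concerns the value of $f$, so runs with different parameters can be compared directly. This allows us to dispense with both $s$ and $K$.

**Corollary 9** *There is a method with input $X$, $y$, $\lambda$ and the following property. For every pair $(s,K)$ for which (9) holds, and every $\beta_\circ$ with at most $m$ nonzero entries, its running output satisfies the three inequalities of Theorem 7 after $O\big(K^5(m+1)\log^2(Kp)\big)$ solves. The implied constant is absolute.*

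## 6. A lower bound for reweighting schemes

A *reweighting scheme* is a deterministic algorithm that knows $y$, $\lambda$, $s$ and $p$, and learns about $X$ only through adaptive queries. A query is a vector $d\in[0,\infty]^p$. The answer is some minimizer $\beta$ of
$$\|X\beta-y\|_2^2+\sum_{i=1}^pd_i\beta_i^2,$$
together with $X\beta-y$. Here $d_i=\infty$ forces $\beta_i=0$. The output may be any function of the answers. Algorithm 1 and the method of Mayrink Verdun et al. (2024), both started at zero, are of this type.

**Theorem 10** *Let $s,T,H$ be positive integers, and let $p\ge T\big(196(H+s)^2+1\big)+1$. For every reweighting scheme that makes $T$ queries, there are $X\in\mathbb R^{(p-T)\times p}$ and $\beta_*\in\mathbb R^p$ such that:*

1. *$X$ satisfies (3) with $\rho=1/6$ and $\tau=7/6$;*
2. *$\beta_*$ has $T$ entries equal to $1$, one entry equal to $\pm H$, and no other nonzero entries;*
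3. *for $y=X\beta_*$ and a valid sequence of answers, the output satisfies $\|\hat\beta-\beta_*\|_1\ge H$.*

The proof is in Appendix D. For $s\ge2$ and $p\ge784s^3$, take $T=s-1$ and $H=s$. Then $\beta_*$ is $s$-sparse and the error exceeds $\|\beta_*\|_1/2$. In this range, and for fixed $K\ge7/5$, Theorem 7 is therefore optimal among reweighting schemes up to the factor $\log p$.

Next take $s=1$ and $H=CT+1$, for a fixed positive integer $C$. Then $\sigma_1(\beta_*)=T$, so order $p^{1/3}$ queries are needed to guarantee error at most $C\sigma_1(\beta_*)$. Hence $m$ cannot simply be replaced by $s$ in Corollary 8.

## 7. Conclusion

Whenever the square-root LASSO recovers all $s$-sparse vectors, a modified IRLS method attains its worst-case error, up to a constant, in $O(s\log p)$ solves. The implied constant depends only on the null space constant $K$.

The results concern new weight rules and do not improve the rate of the classical rule. As in Mayrink Verdun et al. (2024), the main guarantee for noisy data ends at the noise level and not at the exact minimizer. We assume exact solves, have not optimized the constants, and report no experiments. We leave open whether the factor $\log p$ is necessary and whether randomized schemes can do better.

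## Appendix A. Proofs for Section 2

**Proof of Lemma 2:** Put $r=X\beta^k-y$ and $r_\circ=X\beta_\circ-y$. The derivative of $J(\cdot,w^k)$ at $\beta^k$ in the direction $\beta_\circ-\beta^k$ vanishes. By the Cauchy–Schwarz inequality,
$$0=\frac{\langle r,r_\circ-r\rangle}{w_0^k}+\sum_{i=1}^p\frac{\lambda^2\beta_i^k(\beta_{\circ,i}-\beta_i^k)}{w_i^k}\le\sum_{i=0}^p\frac{u_i^k\big(u_i(\beta_\circ)-u_i^k\big)}{w_i^k}.\qquad\square$$

**Proof of Lemma 3:** For a scalar $u\ge0$, let $h_u(w)=(u-w)^2/(2w)$ for $w>0$. Its derivative is $(1-u^2/w^2)/2$. Hence $h_u$ decreases up to $u$, increases afterwards, and has slope at most $1/2$. By (5), moving each weight towards $u_i^k$ does not increase $J(\beta^k,\cdot)$. This proves the first claim.

For a release step, we have $h_u(\max\{u,w/2\})\le h_u(w)/2$. Indeed, the left side is zero if $u\ge w/2$, and otherwise it equals $(w-2u)^2/(4w)\le(w-u)^2/(4w)$. Adding $D_k/(2N)$ to each of the $N$ weights costs at most $D_k/4$. Thus
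$$J(\beta^k,\bar w^k)\le f(\beta^k)+D_k/2+D_k/4=F_k-D_k/4 .$$
Moreover, $h_u(u+c)\le c/2$ for $c>0$, so $J(z^k,W(z^k))\le f(z^k)+2KNR(z^k)$. By the choice of $w^{k+1}$, the value $F_{k+1}$ is at most the smaller of these two values of $J$. $\square$

**Notation for Appendices B and C.** Given a reference vector $\beta_\circ$ with at most $m$ nonzero entries, put
$$a=u(\beta_\circ),\qquad g(\beta)=f(\beta)-f(\beta_\circ),\qquad g_k=g(\beta^k),\qquad\Delta_k=F_k-f(\beta_\circ)=g_k+D_k .$$
The set $I=\{i:a_i>0\}$ has at most $m+1$ elements. For $i\in I$, define the *deficit*
$$\psi_i^k=\max\{0,\log(a_i/w_i^k)\}.$$
Given $\eta\in(0,1]$, we call $i$ a *witness* at step $k$ if
$$(1+\eta)w_i^k<u_i^k<a_i .$$
A witness belongs to $I$. Since $\log(1+\eta)\ge\eta\log2$,
$$\psi_i^{k+1}\le\psi_i^k-\eta\log2\qquad\text{if $i$ is a witness at step $k$ and }w_i^{k+1}=u_i^k. \tag{11}$$

## Appendix B. Proofs for Section 4

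**Proof of Theorem 4:** We may assume that $g_j>\xi$ for all $j\le k$. By Lemma 3, the sequence $\Delta_j$ does not increase. Also $F_0\le J(0,w^0)=\frac32\|y\|_2$. Set $\eta=1/(2M)$ and $q=1-t$, and note that $t\le\eta$.

*Steps without a witness contract the gap.* Let $j<k$ be such a step. We omit the superscript $j$ and write $w^+=w^{j+1}$. Using $F_{j+1}\le J(\beta^j,w^+)$ and adding $t$ times the inequality of Lemma 2, we get $\Delta_{j+1}-q\Delta_j\le\sum_iE_i$, where
$$E_i=\frac12\Big(\frac{u_i^2}{w_i^+}+w_i^+\Big)-\frac q2\Big(\frac{u_i^2}{w_i}+w_i\Big)-ta_i+t\gamma_i(a_i-u_i).$$
We claim that $E_i\le t\eta|u_i-a_i|$ for every $i$.

If $\gamma_i\ge q$, then $w_i^+=u_i$. Since $u_i^2/w_i+w_i\ge2u_i$, we obtain $E_i\le t(1-\gamma_i)(u_i-a_i)$. For $\gamma_i\le1+\eta$, the claim follows from $|1-\gamma_i|\le\eta$. For $\gamma_i>1+\eta$, we have $u_i\ge a_i$ because $i$ is not a witness, so $E_i\le0$.

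If $\gamma_i<q$, then $w_i^+=qw_i$, and
$$E_i=\frac{t^2\gamma_iu_i}{2q}-t(1-\gamma_i)a_i\le t^2(u_i-a_i)\le t\eta|u_i-a_i| .$$

Summing the claim and using (8) gives $\Delta_{j+1}\le q\Delta_j+tg_j/2\le(1-t/2)\Delta_j$.

*Counting the other steps.* Let $\Psi_j=\sum_{i\in I}\psi_i^j$. Since $\sum_ia_i=f(\beta_\circ)<F_0\le\frac32\|y\|_2$, Jensen's inequality gives
$$\Psi_0\le\log\frac32+\sum_{i\in I\setminus\{0\}}\log\Big(1+\frac{pa_i}{\|y\|_2}\Big)\le\log\frac32+m\log\Big(1+\frac{3p}{2m}\Big)\le m\log\frac{4p}m .$$
In one step, each deficit grows by at most $-\log q\le2t$. By (11), the deficit of a witness falls by at least $\eta/2=1/(4M)$. If $B$ of the steps $0,\dots,k-1$ have a witness, then $\Psi_k\ge0$ yields
$$B\le4M\big(\Psi_0+2t(m+1)k\big)\le4M\Psi_0+k/2 .$$
Since $2Mtm\le1/8$, we conclude that
$$g_k\le\Delta_k\le\Delta_0\exp\big(-t(k-B)/2\big)\le\tfrac32\|y\|_2\,(4p/m)^{1/8}\exp(-tk/4).$$
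Finally, $\frac32\cdot4^{1/8}<2$. $\square$

**Proof of Corollary 5:** Take $\beta_\circ=\beta_*$ and fix any $\beta$. Write
$$v=\beta-\beta_*,\qquad V=\lambda\|v\|_1,\qquad r=\|Xv-e\|_2,\qquad g=g(\beta),\qquad\nu=\lambda^2s/\phi^2 .$$
Here $\zeta=\|e\|_2$. We first show that
$$V\le\max\{4g,\ 448\nu\zeta\}. \tag{12}$$

The hypothesis on $e$ gives $|\langle Xv,e\rangle|\le\zeta V/2$. Hence $r\ge\zeta-V/2$, by the Cauchy–Schwarz inequality if $\zeta>0$ and trivially otherwise. Together with $\|\beta\|_1-\|\beta_*\|_1\ge\|v\|_1-2\|v_S\|_1$, this gives
$$g\ge V/2-2\lambda\|v_S\|_1 .$$
Suppose that $V>4g$. Then $\|v\|_1<8\|v_S\|_1$, so the compatibility condition applies and yields $V^2\le64\nu\|Xv\|_2^2$. Moreover, $r\le\zeta+g+V\le\zeta+5V/4$, and so
$$\|Xv\|_2^2=r^2-\zeta^2+2\langle Xv,e\rangle\le\tfrac72\zeta V+\tfrac{25}{16}V^2 .$$
Thus $V^2\le224\nu\zeta V+100\nu V^2$. Since $\nu\le1/200$, this proves (12).

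Set $\xi=112\nu\zeta$. If $g>\xi$, then $V\le4g$ by (12), and
$$\|u(\beta)-a\|_1\le|r-\zeta|+V\le g+2V\le9g .$$
So (8) holds with $M=9$. Apply Theorem 4 with $m=s$, and then (12) with $\beta=\hat\beta$. $\square$

## Appendix C. Proofs for Section 5

We need one consequence of the null space property. It is a variant of Lemma 24 of Mayrink Verdun et al. (2024).

**Lemma 11** *If (9) holds, then for all $\beta,\beta'\in\mathbb R^p$,*
$$\|\beta-\beta'\|_X\le K\big(f(\beta)-f(\beta')+2R(\beta')\big).$$
*In particular, $f(\beta')-\min f\le2R(\beta')$.*

**Proof:** Let $v=\beta-\beta'$, and let $S$ index $s$ entries of $\beta'$ of largest magnitude. The triangle inequality gives
$$\|X\beta-y\|_2\ge\|Xv\|_2-\|X\beta'-y\|_2,\qquad\|\beta\|_1\ge\|\beta'\|_1-2\sigma_s(\beta')+\|v\|_1-2\|v_S\|_1 .$$
Therefore $f(\beta)-f(\beta')+2R(\beta')\ge\|v\|_X-2\lambda\|v_S\|_1\ge\|v\|_X/K$. For the last claim, let $\beta$ minimize $f$. $\square$

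**Proof of Theorem 7:** Call $\beta$ *far* if $g(\beta)>2R(\beta_\circ)$. We must show that a vector that is not far appears within (10) solves. Every far $\beta$ satisfies
$$\|u(\beta)-a\|_1\le2Kg(\beta),\qquad \tfrac12g(\beta)\le R(\beta)\le\tfrac52Kg(\beta),\qquad W(\beta)\ge a. \tag{13}$$
Indeed, Lemma 11 gives $\|\beta-\beta_\circ\|_X\le2Kg(\beta)$. By (4), this implies the first inequality and $R(\beta)\le g(\beta)/2+2Kg(\beta)$. The lower bound on $R(\beta)$ follows from the last claim of Lemma 11. Finally, $a_i\le u_i(\beta)+2Kg(\beta)\le u_i(\beta)+4KR(\beta)$.

Suppose that $\beta^{-1}$ and all vectors computed in steps $0,\dots,\bar k$ are far. By (13), the algorithm has not stopped. By Lemma 3,
$$\Delta_0\ge\Delta_1\ge\dots\ge\Delta_{\bar k}>0 .$$
In Parts I–IV we consider only steps $k<\bar k$. Set $\eta=1/(4K)$ and $A=81K^2N^2$.

**Part I: Each index is active in few release steps.** In a release step, (13) and the test of the algorithm give
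$$\Delta_k\le2R(\beta^k)+D_k\le81K^2D_k. \tag{14}$$
By Lemma 3, it follows that $\Delta_{k+1}\le(1-c)\Delta_k$ with $c=1/(324K^2)$.

We say that $i\in I$ is *active* in a release step $k$ if
$$\Delta_{k+1}/A\le a_i\le5K\Delta_k .$$
If $i$ is active in the release steps $k_1<\dots<k_r$, with $r\ge2$, then
$$\frac{a_i}{5K}\le\Delta_{k_r}\le(1-c)^{r-2}\Delta_{k_1+1}\le(1-c)^{r-2}Aa_i .$$
Hence each $i\in I$ is active in at most
$$L=2+324K^2\log(5KA)$$
release steps.

**Part II: Every release step has an active index.** Let $k$ be a release step. Put $U=\{0,\dots,p\}\setminus S_k$ and $b=\max_{i\in U}a_i$. For $i\in U$ we have $u_i^k\le R(\beta^k)$, so (13) gives
$$b\le\tfrac52Kg_k+2Kg_k\le5K\Delta_k .$$
The refit $z^k$ minimizes $\sum_{i\in U}u_i(z)^2$. Comparing it with $\beta_\circ$, we get
$$R(z^k)\le\sum_{i\in U}u_i(z^k)\le\sqrt N\Big(\sum_{i\in U}a_i^2\Big)^{1/2}\le Nb .$$
Lemma 3 and (13) now yield
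$$0<\Delta_{k+1}\le g(z^k)+2KNR(z^k)\le(2+2KN)Nb\le Ab .$$
An index attaining $b$ therefore lies in $I$ and is active. By Part I, there are at most $(m+1)L$ release steps.

**Part III: Every hold step has a witness.** Let $k$ be a hold step, and omit the superscript $k$. Lemma 2 gives
$$g_k=\sum_i(u_i-a_i)\le\sum_i(1-\gamma_i)(u_i-a_i).$$
Assume that there is no witness, and split the last sum into three groups.

- If $\gamma_i>1+\eta$, then $u_i\ge a_i$, so the term is nonpositive.
- The terms with $|\gamma_i-1|\le\eta$ sum to at most $\eta\|u-a\|_1\le g_k/2$, by (13).
- If $\gamma_i<1-\eta$, the term is at most $(1-\gamma_i)w_i\le w_i(1-\gamma_i)^2/\eta$. By (5), these terms sum to at most $2D_k/\eta=8KD_k$.

Thus $g_k\le16KD_k$, and (13) gives $R(\beta^k)\le40K^2D_k$. This contradicts the condition for a hold step, so a witness exists.

Every witness $i$ at a hold step $k$ also satisfies
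$$a_i\le5K\Delta_k. \tag{15}$$
To see this, note that $(\gamma-1)^2/\gamma$ increases for $\gamma\ge1$ and that $\eta\le1/4$. Hence
$$D_k\ge u_i\frac{(\gamma_i-1)^2}{2\gamma_i}\ge u_i\frac{\eta^2}{2(1+\eta)}\ge\frac{u_i}{40K^2}.$$
The hold condition gives $u_i<R(\beta^k)\le\frac52Kg_k$, and (15) follows from $a_i\le u_i+2Kg_k$.

**Part IV: Each index is a witness in few hold steps.** Fix $i\in I$. By (13), $\psi_i^0=0$. A hold step never increases $\psi_i$. By (11), it decreases $\psi_i$ by at least $\eta\log2$ if $i$ is a witness.

Now let $k$ be a release step. If $w^{k+1}=W(z^k)$, then $\psi_i^{k+1}=0$ by (13). If $w^{k+1}=\bar w^k$, then $\psi_i$ grows by at most $\log2$. It can grow only if $a_i>\bar w_i^k$, and in that case (14) and $N\ge2$ give
$$a_i>\frac{D_k}{2N}\ge\frac{\Delta_k}{162K^2N}\ge\frac{\Delta_{k+1}}A. \tag{16}$$

Suppose that $i$ is a witness in some hold step, and let $l$ be the last such step. By (15), we have $a_i\le5K\Delta_l\le5K\Delta_k$ for all $k\le l$. Together with (16), this shows that $i$ is active in every release step before $l$ that increases $\psi_i$. The total increase of $\psi_i$ up to step $l$ is therefore at most $L\log2$. Since $\psi_i^{l+1}\ge0$, the index $i$ is a witness in at most $L/\eta=4KL$ hold steps. By Part III, there are at most $4K(m+1)L$ hold steps.

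**Part V: The total count.** The steps $k<\bar k$ use at most $(2+4K)(m+1)L$ solves. In particular, $\bar k$ is bounded. If $\bar k$ is chosen maximal, a vector that is not far appears in step $\bar k+1$, within four further solves. If no $\bar k\ge0$ is admissible, such a vector appears at the start or in step $0$.

Since $5KA=405K^3N^2\le(6KN)^3$ and $\log(6KN)>2$, we have $L\le973K^2\log(6KN)$. The number of solves is thus at most
$$6K(m+1)L+4\le6000K^3(m+1)\log(6KN).$$

From then on, $f(\hat\beta)\le f(\beta_\circ)+2R(\beta_\circ)$. The two other inequalities follow from Lemma 11. If $\beta_*$ is $s$-sparse, take $\beta_\circ=\beta_*$, for which $R(\beta_\circ)=\|e\|_2$. If moreover $e=0$, then $\hat\beta=\beta_*$ and $R(\hat\beta)=0$, so the algorithm stops. $\square$

**Proof of Corollary 8:** If $m=\|\beta_*\|_0$, apply Theorem 7 to $\beta_*$. Otherwise, write $\beta_*=\beta'+h$, where $\beta'$ consists of $s$ entries of largest magnitude. We construct a vector $z$ with at most $m-s$ nonzero entries such that
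$$\|z\|_1\le\|h\|_1,\qquad\|X(z-h)\|_2\le\lambda\|h\|_1 .$$

If $m=s+n$, take a basic optimal solution of the linear program $\min\{\|z\|_1:Xz=Xh\}$.

If $m=s+l$ with $l=\lceil\mu^2/\lambda^2\rceil$, we use Maurey's argument (Pisier, 1981). We may assume $h\neq0$. Let $z$ be the average of $l$ independent random vectors, each equal to $\|h\|_1\operatorname{sign}(h_i)$ times the $i$-th unit vector with probability $|h_i|/\|h\|_1$. Then $\|z\|_1\le\|h\|_1$, $\mathbb Ez=h$, and $\mathbb E\|X(z-h)\|_2^2\le\mu^2\|h\|_1^2/l$. Some realization therefore has the required properties.

In both cases, $\beta_\circ=\beta'+z$ satisfies $f(\beta_\circ)\le f(\beta_*)+\zeta$ and $R(\beta_\circ)\le2\zeta$. Theorem 7 gives $f(\hat\beta)\le f(\beta_*)+5\zeta$, and Lemma 11 gives $\|\hat\beta-\beta_*\|_X\le7K\zeta$. $\square$

**Proof of Corollary 9:** For $K'\in\{2,4,8,\dots\}$, let
$$G_{K'}=\big\{\min\{p,\lfloor(1+1/K')^l\rfloor\}:\ l=0,1,2,\dots\big\}.$$
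This set has $O(K'\log p)$ elements. Consider one copy of Algorithm 1, started at zero, for every pair $(s',K')$ with $s'\in G_{K'}$. In round $r=1,2,\dots$, each copy that has not stopped performs one step if $K'^2$ divides $r$. The output is the vector with the smallest value of $f$ found by any copy. The first $r$ rounds cost at most
$$\sum_{K'}2r|G_{K'}|/K'^2=O(r\log p)$$
solves.

Suppose that (9) holds for $(s,K)$. Choose a power of two $K'\in[2K,4K)$, and $s'\in G_{K'}$ with $s\le s'\le(1+1/K')s$. The sum of the $s'$ largest magnitudes of a vector is at most $s'/s$ times the sum of the $s$ largest. Since $(1+1/K')(1-1/K)\le1-1/K'$, property (9) holds for $(s',K')$.

Passing from $s$ to $s'$ does not increase $R(\beta_\circ)$. By Theorem 7, this copy therefore reaches $f\le f(\beta_\circ)+2R(\beta_\circ)$ within $O(K^5(m+1)\log(Kp))$ rounds. Lemma 11, applied with the original pair $(s,K)$, gives the other two inequalities. $\square$

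## Appendix D. Proof of Theorem 10

Put $q=14(H+s)$ and $\Lambda=(H+s)\sqrt{T+1}$. We construct $X=\Lambda X'$, with $y=\Lambda y'$ and $y'=(1,0,\dots,0)^T$. After dividing all queries by $\Lambda^2$, we may answer them for the pair $(X',y')$.

**The matrices.** Fix disjoint blocks $B_1,\dots,B_T\subset\{1,\dots,p-1\}$, each of size $q^2+1$. The matrix depends on indices $i_j\in B_j$, numbers $\omega_j\in[-1,1]$ and a sign, all chosen below. Let $B_j'=B_j\setminus\{i_j\}$, and define the linear forms
$$c_j(v)=\frac1q\sum_{i\in B_j'}v_i,\qquad b_0(v)=0,\qquad b_j(v)=v_{i_j}-\omega_jc_j(v).$$
The rows of $X'$ are, in this order:

- the forms $\ell_j(v)=v_{i_j}+c_j(v)-b_{j-1}(v)$, for $j=1,\dots,T$;
- the form $\ell_{T+1}(v)=\pm v_p/H-b_T(v)$;
- for each $j$, the $q^2-1$ rows of a matrix $Q_j$, forming an orthonormal basis of the vectors that are supported on $B_j'$ and sum to zero;
- the forms $v\mapsto v_i$, for all $i<p$ outside the blocks.

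There are $p-T$ rows in total. Let $\beta_*$ have the entry $1$ at $i_1,\dots,i_T$, the entry $\pm H$ at $p$ with the same sign as above, and zeros elsewhere. Then $X'\beta_*=y'$.

**The null space property.** Given $v$, put $\Theta=\frac2q\|v\|_1+\sqrt{T+1}\,\|X'v\|_2$. Then
$$\sum_{j=1}^{T+1}|\ell_j(v)|+2\sum_{j=1}^T|c_j(v)|\le\Theta .$$
The identities
$$b_j=b_{j-1}+\ell_j-(1+\omega_j)c_j,\qquad v_{i_j}=b_{j-1}+\ell_j-c_j,\qquad\pm v_p=H(b_T+\ell_{T+1})$$
give $|v_{i_j}|\le\Theta$ and $|v_p|\le H\Theta$. For $i\in B_j'$, we have $|v_i|\le\|v\|_1/q^2+\|Q_jv\|_2\le\Theta$. Each remaining entry is at most $\|X'v\|_2\le\Theta$ in magnitude. Hence, for $|S|\le s$,
$$\|v_S\|_1\le(H+s)\Theta=\tfrac17\|v\|_1+\|Xv\|_2 .$$
This is (3) with $\rho=1/6$ and $\tau=7/6$.

**The answers.** When the $j$-th query $d$ arrives, choose $i_j\in B_j$ with the largest value of $d_i$. The rows $\ell_1,\dots,\ell_j$ and $Q_1,\dots,Q_j$ are now determined. Consider the *truncated problem*, which keeps only these rows and the variables in $B_1\cup\dots\cup B_j$. We claim that it has a minimizer $\beta$ with
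$$|\beta_{i_j}|\le|c_j(\beta)| .$$

Let $h$ equal $1$ at $i_j$, $-1/q$ on $B_j'$, and zero elsewhere. All rows of the truncated problem vanish on $h$. There are three cases.

- If $d_{i_j}=\infty$, then $\beta_{i_j}=0$.
- If $d_{i_j}=0$, then $d$ vanishes on $B_j$. Adding a multiple of $h$ to a minimizer makes $\beta_{i_j}=0$ at no cost.
- Otherwise, stationarity in the variables of $B_j'$ shows that $(1+d_i)\beta_i$ is the same for all $i\in B_j'$. These entries therefore have a common sign. Stationarity along $h$ gives
$$d_{i_j}|\beta_{i_j}|=\frac1q\Big|\sum_{i\in B_j'}d_i\beta_i\Big|\le d_{i_j}|c_j(\beta)| .$$

This proves the claim, so we can choose $\omega_j\in[-1,1]$ with $b_j(\beta)=0$. We answer the query with $\beta$, extended by zeros.

All rows omitted from the truncated problem vanish on this vector, whatever the later choices are. The full objective is everywhere at least the truncated one, and the two agree at $\beta$. Hence $\beta$ minimizes the full objective, and its residual does not depend on the later choices.

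After $T$ queries, the answers are valid for both signs in $\ell_{T+1}$, so the scheme returns the same $\hat\beta$ in both cases. The two vectors $\beta_*$ are at $\ell_1$-distance $2H$, and one of them is at distance at least $H$ from $\hat\beta$. $\square$
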